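# THE DEFICIENCY OF RANK TESTS AND THE TRACE OF THE QUANTILE PROCESS

Claude

*Autonomous unpublished manuscript*

We determine the power lost by using ranks, for two samples of equal size and contiguous alternatives. On the line we assume only that the scores converge in $L^2(0,1)$, and we compare the best rank test with the Neyman–Pearson test of the pooled distribution. The deficiency is bounded exactly when a sum of variances of transformed uniform order statistics is bounded, and we find an asymptotic equivalent for it when that sum diverges. For shifts of any density with finite Fisher information, the deficiency has a finite limit if and only if the score function $J$ is locally absolutely continuous and $\int u(1-u)J'(u)^2du<\infty$.

For smooth $p$-parameter families, with power averaged over directions, we show that the least deficiency over *all* ways of ordering the pooled sample is governed by an optimal matching cost. For normal shifts it is asymptotic to $(\log n)^2/8$ when $p=2$, and of order $n^{1-2/p}$ for fixed $p\ge3$.

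*Key words and phrases.* Rank tests, deficiency, quantile process, order statistics, multivariate ranks, optimal matching.

## 1. Introduction

Let $n$ be even, and let two independent samples of size $n/2$ be drawn from continuous distribution functions $F_n^+$ and $F_n^-$. Put $H_n=(F_n^++F_n^-)/2$. After transformation by $H_n$, the samples have densities $1\pm a_n$ on $(0,1)$, where $|a_n|\le1$ and $\int a_n=0$. Fix $0<\alpha<1$ and $\sigma>0$. On the line we assume only

(A) $a_n=\sigma n^{-1/2}J_n$, where $J_n\to J$ in $L^2(0,1)$ and $\int J^2=1$.

The main example is

(B) $F_n^\pm(x)=F(x\mp\theta_n)$, where $F$ has an absolutely continuous density $f$ with finite Fisher information $I$, and $\theta_n=\sigma(nI)^{-1/2}$. Here $J=-I^{-1/2}(f'/f)\circ F^{-1}$.

Let $\pi_n$ be the power of the most powerful level $\alpha$ rank test. Let $\pi_n^*$ be that of the most powerful level $\alpha$ test of the simple hypothesis that both samples come from $H_n$. No level $\alpha$ test of equality of the two distributions has power above $\pi_n^*$.

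Both powers tend to $\beta(\sigma)=\Phi(\sigma-z)$, where $\Phi(z)=1-\alpha$. At a fixed alternative $\sigma$ is proportional to $n^{1/2}$, so one observation is worth $\kappa/n$ in limiting power, with $\kappa=\sigma\beta'(\sigma)/2$. We therefore measure the deficiency of Hodges and Lehmann (1970) by

$$d_n=n(\pi_n^*-\pi_n)/\kappa. \tag{1}$$

Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of independent Uniform $(0,1)$ variables $U_1,\dots,U_n$. For $\psi\in L^2(0,1)$ set

$$T_n(\psi)=\sum_{i=1}^n\operatorname{Var}\psi(U_{i,n}),\qquad \mathcal E(\psi)=\int_0^1u(1-u)\psi'(u)^2\,du,$$

with $\mathcal E(\psi)=\infty$ if $\psi$ has no locally absolutely continuous version. When $\psi$ is a quantile function, $T_n(\psi)$ is the mean squared $L^2$ norm of the quantile process centered at its expectation, and $\mathcal E(\psi)$ is the trace of its limiting covariance. Mason (1984) based a theory of weak convergence in $L^2(0,1)$ on these two quantities. With unit weight, and applied to the score function, his trace condition reads

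(C) $\mathcal E(J)<\infty$.

Deficiencies of rank tests were computed by Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978), and sums like $T_n(J)$ already occur in their formulas. Their method is to expand each power in an Edgeworth series. It requires several derivatives of $f$, moment conditions, and regularity of $J$ at the endpoints. We show that the trace decides the matter without such conditions:

* Under (A), $d_n$ is bounded if and only if $T_n(J_n)$ is. We give an asymptotic equivalent for $d_n$ when $T_n(J_n)\to\infty$ (Theorem 1).
* Under (B), $d_n$ has an explicit finite limit if (C) holds, and tends to infinity otherwise (Theorem 2).

In several dimensions the ordering itself must be chosen. Ranks defined by optimal transport (Hallin, del Barrio, Cuesta-Albertos and Matrán, 2021) give tests of Pitman efficiency one at the normal law (Deb, Bhattacharya and Sen, 2021). Hallin and Mordant (2021) studied their finite sample power by simulation. Pitman efficiency does not say how much such tests lose, or whether another ordering would lose less. Theorem 3 finds the least deficiency over all orderings and all tests based on them, in any smooth parametric family. If $p\ge3$ and the law of the score is not singular, every ordering costs at least $cn^{1-2/p}$ observations.

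We do not expand the two powers. Following an idea of Bickel, Chibisov and van Zwet (1981), we evaluate their difference on the thin set where the two tests disagree. This needs a local limit theorem, proved in Section 4, and a moment bound for arbitrary bounded transformations of uniform order statistics, proved in Section 5.

## 2. The deficiency of the best rank test on the line

We begin with notation that will also serve in Section 3. All limit statements remain valid along subsequences.

The vector $\varepsilon$ is uniform on $\{e\in\{-1,1\}^n:\sum e_i=0\}$. It can be generated by pairing the indices at random and tossing one coin for each pair. Since $\cosh(v_i-v_j)\le\exp(v_i^2+v_j^2)$,

$$E\exp\langle\varepsilon,v\rangle\le\exp\|v\|^2,\qquad v\in\mathbb R^n. \tag{2}$$

For an $n\times p$ matrix $x$ with rows $x_i$, put $S_x=\sum\varepsilon_ix_i$ and $\|x\|^2=\sum|x_i|^2$. Let $\mu_x$ be the empirical law of the points $n^{1/2}x_i$, and let $\mathbf 1$ be the column of $n$ ones.

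Fix a law $\mu$ on $\mathbb R^p$ with mean zero and identity covariance. A sequence of matrices $x$ is *regular* if $W_2(\mu_x,\mu)\to0$, where $W_2$ is the quadratic Wasserstein distance. Then $\max|x_i|\to0$, and the columns of $(n^{-1/2}\mathbf 1,x)$ are asymptotically orthonormal. Hence $S_x\to_dN$, a standard normal vector (Erdős and Rényi, 1959). We write $\varphi$ for the standard normal density in any dimension.

A sequence $\delta\to0$ is *admissible* if either $n^{1/2}\delta\to\infty$, or $\liminf n^{1/2}\delta>0$ and $|\hat\mu(t)|<1$ for all $t\ne0$.

We treat two cases together:

(I) $p=1$, $\rho(s)=s$ and $\omega=1$;

(II) $\rho(s)=|s|$ and $\omega$ is uniform on the unit sphere of $\mathbb R^p$.

In both cases define $r$ by $P(\rho(N)>r)=\alpha$, and set

$$\Psi(u)=E\exp(\sigma u\omega_1-\sigma^2/2),\qquad\beta(\sigma)=P(\rho(N+\sigma\omega)>r),\qquad\kappa=\sigma\beta'(\sigma)/2.$$

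This section uses case (I), where $r=z$. The next two propositions are proved in Sections 4 and 5.

**PROPOSITION 1.** *Let $x$ be regular, $\delta$ admissible, $r_n\to r$, and $\|\xi\|+|t|\le\delta$, where $\xi$ is $n\times p$ and $t$ is real. Write $\xi=\mathbf 1b^{\mathsf T}+xK+\xi^\perp$, with the columns of $\xi^\perp$ orthogonal to $\mathbf 1$ and to those of $x$. Let $D$ be the event that exactly one of $\rho(S_x)$ and $\rho(S_{x+\xi})-t$ exceeds $r_n$. Then*

$$E\big[|\Psi(\rho(S_{x+\xi})-t)-\Psi(r_n)|;D\big]=\kappa E\big\{\|\xi^\perp\omega\|^2+(r\omega^{\mathsf T}K\omega-t)^2\big\}+o(\delta^2), \tag{3}$$

$$P(|\rho(S_x)-r_n|\le\delta)=O(\delta). \tag{4}$$

The sequences here are arbitrary. The error terms are therefore uniform when $\delta$ lies between two admissible sequences and $W_2(\mu_x,\mu)$ is bounded by a null sequence.

**PROPOSITION 2.** *Let $\psi\in L^2(0,1)$ have coefficients $\hat\psi_k$ in the orthonormal Legendre basis. Then*

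$$T_n(\psi)=\sum_{k\ge1}t_{n,k}\hat\psi_k^2,\qquad\mathcal E(\psi)=\sum_{k\ge1}k(k+1)\hat\psi_k^2, \tag{5}$$

*where $\frac13\le t_{n,k}/\min(n,k(k+1))\le1$ and $t_{n,k}\to k(k+1)$ as $n\to\infty$. There are absolute constants $C$ and $n_0$ such that, for bounded $\psi$ and $n\ge n_0$,*

$$E\Big(\sum_i(\psi(U_{i,n})-E\psi(U_{i,n}))^2\Big)^2\le C\big(T_n(\psi)^2+\|\psi\|_\infty^2T_n(\psi)\big). \tag{6}$$

For $c\ge0$ and $0\le\chi\le1$ put $R_c(L,\chi)=(L-c)^+-(L-c)\chi\ge0$. If $L$ is an integrable random variable and $\bar L=E(L\mid\varepsilon)$, then

$$G(c):=\min_{\chi=\chi(\varepsilon)}ER_c(L,\chi)=E(L-c)^+-E(\bar L-c)^+.$$

From now on $c_n$ is any sequence tending to $\Psi(r)$, and $R=R_{c_n}$.

**LEMMA 1.** (i) *Let $L$ be a likelihood ratio. Let $\pi^*$ and $\pi$ be the largest powers of level $\alpha$ tests based on all the data and on $\varepsilon$, respectively. If $c^*$ and $\bar c$ are upper $\alpha$-quantiles of $L$ and $\bar L$ under the hypothesis, then*
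$$G(c^*)\le\pi^*-\pi\le G(\bar c).$$

(ii) *Suppose that $M=M(\varepsilon)\to_d\Psi(\rho(N))$, that $\Delta\to0$, and that $(\bar L-M)/\Delta$ is uniformly integrable. Then*
$$G(c_n)=ER(L,1\{M>c_n\})+o(\Delta).$$

PROOF. By the Neyman–Pearson lemma, $\pi^*=\min_c\{c\alpha+E(L-c)^+\}$, and the minimum is attained at $c^*$. The same holds for $\pi$, $\bar L$ and $\bar c$. This gives (i). In (ii), the error has absolute value

$$ER(\bar L,1\{M>c_n\})\le E\big[|\bar L-M|;\ |M-c_n|\le|\bar L-M|\big],$$

and the probability of the last event tends to zero. □

To account for rare observations that are individually informative, define

$$\gamma(a)=\int_{-1}^1(1-|s|)\,\frac{\varphi\big(z-\sigma-\sigma^{-1}\log(1+sa)\big)}{(1+sa)\,\varphi(z-\sigma)}\,ds,\qquad|a|\le1.$$

This function is positive and continuous, and $\gamma(a)=1+O(a^2)$.

**THEOREM 1.** *Assume* (A) *and write $T_n=T_n(J_n)$. Then $d_n$ is bounded if and only if $T_n$ is bounded. If $T_n\to\infty$, then*

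$$d_n\sim T_n+n\int_0^1J_n^2\,(\gamma(a_n)-1)\,du, \tag{7}$$

*and every limit point of $d_n/T_n$ lies in $[\min\gamma,\max\gamma]$. If in addition $\|a_n\|_\infty\to0$, then $d_n\sim T_n$.*

PROOF. Under the hypothesis the transformed observations are $U_1,\dots,U_n$. The vector $\varepsilon$ of sample labels of the order statistics is independent of the order statistics. Put

$$Y_i=n^{-1/2}J_n(U_{i,n}),\qquad m=EY,\qquad\xi=Y-m,\qquad\Delta=E\|\xi\|^2=T_n/n.$$

The likelihood ratio is $L=L_Y$, where $L_y=\prod(1+\sigma\varepsilon_iy_i)$. Set $M=L_m$ and, for nonrandom $y$,

$$\ell(y)=ER(L_y,1\{M>c_n\}).$$

For a polynomial $\psi$ let $v_i^\psi=n^{-1/2}\psi(i/(n+1))$. Then

$$\|Y-v^\psi\|\le\Big(n^{-1}\sum_l(J_n-\psi)^2(U_l)\Big)^{1/2}+\max_i|\psi(U_{i,n})-\psi(i/(n+1))|. \tag{8}$$

Since $E\|Y-v^\psi\|^2=\Delta+\|m-v^\psi\|^2$, it follows that $\Delta\to0$ and $\limsup\|m-v^\psi\|\le\|J-\psi\|_2$. In particular $m$ is regular, with $\mu$ the law of $J(U_1)$.

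We need two lemmas.

**LEMMA 2.** *For all $y$ with $\max|\sigma y_i|\le1$,*

$$\ell(y)\le E|L_y-M|\le C\|y-m\|. \tag{9}$$

*Moreover $c^*$ and $\bar c$ tend to $\Psi(z)$, and*

$$G(c_n)=E\ell(Y)+o(\Delta). \tag{10}$$

*If $\delta_0$ is admissible and $\eta_n'\to0$, then uniformly on $\|\xi\|\le\eta_n'$,*

$$\ell(m+\xi)=\kappa\big\{\|\xi\|^2-n^{-1}\langle\mathbf 1,\xi\rangle^2+((z-\sigma)^2-1)\langle m,\xi\rangle^2\big\}+o(\|\xi\|^2+\delta_0^2). \tag{11}$$

PROOF. We start with (11). Take $x=\sigma^{-1}\operatorname{artanh}(\sigma m)$ coordinatewise, so that $\|x-m\|\to0$. The identity $1\pm a=(1-a^2)^{1/2}\exp(\pm\operatorname{artanh}a)$ gives

$$M=k_n\Psi(S_x),\qquad L_{m+\xi}=k_n\Psi(S_{x+\xi'}-t),$$

with $k_n\to1$, $\xi'=\xi+o(\|\xi\|)$ and $t=\sigma\langle m,\xi\rangle+o(\|\xi\|)$. Apply Proposition 1 to $\xi'$, with $\delta=C\|\xi\|+\delta_0$. Here $K=\langle m,\xi\rangle+o(\|\xi\|)$ and

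$$\|\xi'^\perp\|^2=\|\xi\|^2-n^{-1}\langle\mathbf 1,\xi\rangle^2-\langle m,\xi\rangle^2+o(\|\xi\|^2).$$

This proves (11). We also see that $M\to_d\Psi(N)$.

For $w\in\mathbb C^n$, the inequality $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$ and (2) give $E|L_w|^2\le\exp(5\sigma^2\|w\|^2)$. Write $L_{m+\xi}=M+\nabla L_m\cdot\xi+Q(\xi)$. By Cauchy's estimates, with norms taken over $\varepsilon$,

$$\|\nabla L_m\cdot\xi\|_{L^2}\le C\|\xi\|,\qquad\|Q(\xi)\|_{L^2}\le C_A\|\xi\|^2\quad\text{for }\|\xi\|\le A.$$

Next, $EL_y$ is the probability that independent signs with means $\sigma y_i$ sum to zero, divided by $2^{-n}\binom n{n/2}$. By Fourier inversion that probability is at most $C(\sum(1-\sigma^2y_i^2))^{-1/2}$. Considering separately $\sigma^2\|y\|^2\le n/2$ and $\sigma^2\|y\|^2>n/2$, we get $EL_y\le C(1+\|y\|)$.

These bounds give (9). They also give $\|Q(\xi)\|_{L^1}\le C\|\xi\|^2/A$ when $\|\xi\|>A\ge1$. Since $E\xi=0$, the variable $(\bar L-M)/\Delta$ is the sum of a term with $L^2$ norm at most $C_A$ and a term with $L^1$ norm at most $C/A$. It is therefore uniformly integrable, and Lemma 1(ii) gives (10). Finally $E|\bar L-M|\le E|L-M|\to0$, so both quantiles converge to $\Psi(z)$. □

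**LEMMA 3.** *Fix $\eta>0$, and let $B=\{\max|\sigma Y_i|>\eta\}$. Then*

$$\int_{|a_n|>\eta}J_n^2\le(1+o(1))\Delta, \tag{12}$$

$$E[\|\xi\|^2;B]=\int_{|a_n|>\eta}J_n^2+o(\Delta),\qquad E[\ell(Y);B]=\kappa\int_{|a_n|>\eta}J_n^2\gamma(a_n)+o(\Delta). \tag{13}$$

PROOF. Since $\max|m_i|\to0$, we have $Y_i^2\le(1+o(1))\xi_i^2$ whenever $|\sigma Y_i|>\eta$. This proves (12). It follows that the set $\{|a_n|>\eta\}$ has measure $O(\Delta/n)$.

Let $\nu$ be the number of $i$ with $|\sigma Y_i|>\eta$. For $h\ge0$, symmetry gives

$$E[h(Y);B]=n\int_{|a_n(u)|>\eta}E[h(Y)/\nu\mid U_1=u]\,du.$$

It is thus enough to evaluate the integrand up to an error $o(1)$, uniformly in $u$.

Let $j$ be the rank of $U_1$, and let $Y'$ be $Y$ with its $j$th coordinate set to zero. The bound (8), with the term $l=1$ omitted, shows that $E[\|Y'-m\|^2\mid U_1=u]\to0$ uniformly in $u$. Hence $\nu=1$ with conditional probability tending to one. Also $\|\xi\|^2-a_n(u)^2/\sigma^2\to0$ in conditional mean. This proves the first part of (13).

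Now $L_Y=(1+\varepsilon_ja_n(u))L_{Y'}$, and by (9) we may replace $L_{Y'}$ by $M$ in computing $\ell(Y)$. The central limit theorem, applied conditionally on $\varepsilon_j$, shows that $\varepsilon_j$ and $M$ are asymptotically independent, uniformly in $j$. Moreover $M$ is bounded in $L^2$. Put $\Gamma(y)=E(y\Psi(N)-\Psi(z))^+$ and $a=a_n(u)$. Then, in conditional mean,

$$\ell(Y)-\tfrac12\{\Gamma(1+a)+\Gamma(1-a)-2\Gamma(1)\}\to0.$$

Since $\Gamma''(y)=\varphi(z-\sigma-\sigma^{-1}\log y)/(\sigma y)$, the subtracted term equals $\kappa\sigma^{-2}a^2\gamma(a)$. □

We return to the theorem. Let $w_n\to\infty$ with $w_n=o(n)$. Put $\delta_0^2=w_n/n$ and $\Delta_0=\Delta+\delta_0^2$. We claim that

$$n^{-1}E\langle\mathbf 1,\xi\rangle^2+E\langle m,\xi\rangle^2=o(\Delta_0). \tag{14}$$

The first term is $\|J_n\|_2^2/n$. For the second, let $\psi$ be a polynomial. Replacing $U_1$ by a copy $U_1'$ moves every other rank by at most one. It therefore changes $\langle v^\psi,Y\rangle$ by at most

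$$C_\psi n^{-1}\Big(|J_n(U_1)|+|J_n(U_1')|+n^{-1}\sum_l|J_n(U_l)|\Big).$$

The Efron–Stein inequality gives $E\langle v^\psi,\xi\rangle^2=O(1/n)$. Also $E\langle m-v^\psi,\xi\rangle^2\le\|m-v^\psi\|^2\Delta$. Letting $\psi$ approach $J$ proves (14).

Let $\eta=\eta_n\to0$ so slowly that (12) and (13) remain true. Clip $J_n$ at $\pm\eta_nn^{1/2}/\sigma$, and mark the resulting quantities with a tilde. Clipping reduces variances, so (6) gives

$$E\|\tilde\xi\|^4\le C(\Delta^2+\eta_n^2\Delta)=o(\Delta).$$

Off $B$ we have $\xi=\tilde\xi+\tilde m-m$, and $\|\tilde m-m\|^2\le\|\tilde J_n-J_n\|_2^2=O(\Delta)$ by (12). Thus $E[\|\xi\|^4;B^c]=o(\Delta)$.

By (9), if $\eta_n'\to0$ slowly enough, the event $B^c\cap\{\|\xi\|>\eta_n'\}$ contributes $o(\Delta)$ to both $E\ell(Y)$ and $E\|\xi\|^2$. Now (11) and (14) yield

$$E[\ell(Y);B^c]=\kappa E[\|\xi\|^2;B^c]+o(\Delta_0).$$

Together with (13), (10) and Lemma 1(i), this proves

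$$d_n=T_n+n\int_{|a_n|>\eta_n}J_n^2(\gamma(a_n)-1)+o(T_n+w_n). \tag{15}$$

The restriction on the integral can be removed. The proof of (14) applies to the clipped scores as well, so

$$n^{-1}\operatorname{Var}\tilde J_n^2(U_1)=\operatorname{Var}\|\tilde Y\|^2\le8E\langle\tilde m,\tilde\xi\rangle^2+2E\|\tilde\xi\|^4=o(\Delta_0).$$

Consequently $n\int_{|a_n|\le\eta_n}J_n^2|\gamma(a_n)-1|\le C\int\tilde J_n^4=o(T_n+w_n)$.

If $T_n$ is bounded, (12) and (15) give $d_n=o(w_n)$ for every such $w_n$, so $d_n$ is bounded. If $T_n\to\infty$, take $w_n=T_n$. Then (12) and (15) give the assertion about limit points, and (7) follows. Applied along subsequences, this also shows that $d_n$ is unbounded when $T_n$ is. If $\|a_n\|_\infty\to0$, we may take $\eta_n\ge\|a_n\|_\infty$ in (15). □

**THEOREM 2.** *If* (A) *holds and* (C) *fails, then $d_n\to\infty$. Condition* (B) *implies* (A). *If* (B) *and* (C) *hold, then*

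$$d_n\to\int_0^1u(1-u)J'(u)^2\,du-1+\frac{(z-\sigma)^2-1}{4}\Big(\int_0^1J^4\,du-1\Big)<\infty. \tag{16}$$

PROOF. By (5) and Fatou's lemma, $\liminf T_n(J_n)\ge\mathcal E(J)$. The first assertion thus follows from Theorem 1.

Assume (B). Write $\theta=\theta_n$, $f_\pm=f(\cdot\mp\theta)$, $h_n=H_n'$ and $\psi=-f'/f$. Let $b_n=(f_+-f_-)/(f_++f_-)$, so that $a_n=b_n\circ H_n^{-1}$. Differentiability of $f^{1/2}$ in quadratic mean gives

$$\frac{b_nh_n^{1/2}}\theta=\frac{f_+^{1/2}-f_-^{1/2}}{\theta}\cdot\frac{f_+^{1/2}+f_-^{1/2}}{2h_n^{1/2}}\to\psi f^{1/2}\quad\text{in }L^2(\mathbb R),$$

because the second factor is at most one and tends to one where $f>0$. Hence $\|J_n\|_2\to1$, and $\int gJ_n\to\int gJ$ for $g\in C[0,1]$. This proves (A).

Assume (C) as well. We first show that

$$T_n(J_n-J)\to0. \tag{17}$$

We have $F'=k(F)$, where $k(u)=I^{1/2}\int_u^1J$ is $C^1$ on $(0,1)$. A zero of $k$ in $(0,1)$ would force $F$ to be constant, by uniqueness for this differential equation. Thus $f>0$ on $\{0<F<1\}$, and $\psi=I^{1/2}J(F)$ there.

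By Schwarz's inequality,

$$J(u)^2\le C\log\frac1{u(1-u)}.$$

In particular $J\in L^4$. Since $\int J=0$, the same bound holds for the square of $k(u)/(u(1-u))$. So the logarithmic derivatives of $f$, $F$ and $1-F$ are $O((\log n)^{1/2})$ on $\{n^{-4}\le F\le1-n^{-4}\}$. On $\mathcal I_n=\{n^{-3}\le F\le1-n^{-3}\}$, a shift of at most $\theta$ therefore changes each of these three functions by a factor $1+o(1)$, uniformly. On this interval

$$b_n(x)=\tanh\Big(\frac12\int_{x-\theta}^{x+\theta}\psi\Big),\qquad\frac{b_n'(x)^2}{\theta^2}\le\frac1{2\theta}\int_{x-\theta}^{x+\theta}\psi'^2.$$

Let $J_n^\circ$ agree with $J_n$ on $H_n(\mathcal I_n)$, and extend it continuously by constants. Then

$$\mathcal E(J_n^\circ)=\frac1I\int_{\mathcal I_n}\frac{H_n(1-H_n)}{h_n}\,\frac{b_n'^2}{\theta^2}\le\frac{1+o(1)}I\int\frac{F(1-F)}f\,\psi'^2=(1+o(1))\mathcal E(J).$$

The difference $J_n-J_n^\circ$ is $O(n^{1/2})$ and vanishes outside a set of measure $O(n^{-3})$. Hence $n\|J_n-J_n^\circ\|_2^2\to0$. The Legendre coefficients of $J_n^\circ$ thus converge to those of $J$, and the last display forces $\mathcal E(J_n^\circ-J)\to0$. Now (17) follows from (5).

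By (17) and (5), $T_n\to\mathcal E(J)$. Approximating $J$ by its Legendre partial sums, and applying (6) to these, shows that $n\|\xi\|^2$ is uniformly integrable.

The law $\mu$ is nonlattice, since $J$ is continuous and nonconstant. Thus (11) holds with $\delta_0=n^{-1/2}$. By (9) and uniform integrability, the event $\{\|\xi\|>\eta_n'\}$ contributes $o(1/n)$ if $\eta_n'\to0$ slowly. Therefore

$$d_n=T_n-\|J_n\|_2^2+((z-\sigma)^2-1)\,nE\langle m,\xi\rangle^2+o(1).$$

In the last expectation, (17) allows us to replace $J_n$ by $J$. After that replacement,

$$2\langle m,\xi\rangle=n^{-1}\sum_l(J^2(U_l)-1)+\Delta-\|\xi\|^2.$$

The central limit theorem and uniform integrability give $nE\langle m,\xi\rangle^2\to(\int J^4-1)/4$. □

EXAMPLE 1. Let $f(x)$ be proportional to $\exp(-|x|^b)$. The Fisher information is finite for $b>1/2$. Condition (C) requires $b>3/2$ at the origin and $\int^\infty x^{b-3}dx<\infty$ in the tails. So, for $b>1/2$, the deficiency is bounded exactly when $3/2<b<2$.

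EXAMPLE 2. For Huber's density, $-f'(x)/f(x)=\max(-k,\min(x,k))$. The score has corners, but (C) holds and (16) applies. For the logistic density, the limit in (16) is $(4+(z-\sigma)^2)/5$.

## 3. The least deficiency of any ranking

Let the sample space be arbitrary, fix $p\ge1$, and assume

(D) The densities $f_\theta$, for $\theta$ near $0\in\mathbb R^p$, are positive, and $\log f_\theta(x)$ is $C^3$ in $\theta$. Its derivatives of orders one to three are bounded by a function $A(x)$ with $\sup_\theta E_\theta A^4<\infty$. Its gradient $J$ and Hessian $\dot J$ at $\theta=0$ satisfy $E_0J=0$ and $E_0JJ^{\mathsf T}=-E_0\dot J=I_p$.

A *ranking* is any measurable rule, possibly randomized, that receives the pooled sample in random order and without labels, and lists it as $X_{(1)},\dots,X_{(n)}$. If the two samples have the same law, the labels $\varepsilon$ of the list are uniform and independent of the list. A *rank test* is a test that depends only on $\varepsilon$.

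This covers optimal transport ranks with any fixed grid and any statistic, orderings by depth in the pooled sample, and orderings along a shortest path. It does not cover permutation tests whose statistics use the observed values.

Let the samples come from $f_\theta$ and $f_{-\theta}$, where $\theta=\sigma n^{-1/2}\omega$, and average the power over the uniform direction $\omega$. We are now in case (II), with $\mu$ the law of $J(X)$ under $f_0$.

Let $\pi_n^*$ be the largest average power of a level $\alpha$ test of $\theta=0$. Let $\pi_n$ be the supremum of the average power over all rankings and all level $\alpha$ rank tests. Denote the resulting value of (1) by $d_n^*$. The analogue of $T_n$ is

$$V_n=\min_{g_1,\dots,g_n\in\mathbb R^p}E_0\min_{\tau,O}\sum_{i=1}^n|OJ(X_{\tau(i)})-g_i|^2,$$

where $\tau$ runs over permutations and $O$ over orthogonal matrices. Taking the $g_i$ to be the scores of an independent sample shows that $V_n=o(n)$.

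**THEOREM 3.** *Assume* (D). *Then $d_n^*$ is bounded if and only if $V_n$ is bounded. If $V_n\to\infty$, then*

$$d_n^*\sim V_n/p,$$

*and this value is attained asymptotically by the ranking that uses the optimal $\tau$ for the optimal $g_1,\dots,g_n$.*

PROOF. Take $w_n$ and $\delta_0^2=w_n/n$ as in the proof of Theorem 1. It suffices to show that $d_n^*=V_n/p+o(V_n+w_n)$, with the upper bound achieved by the stated ranking.

Given a ranking, let $Y$ have rows $n^{-1/2}J(X_{(i)})$. In this section $L_y=\Psi(|S_y|)$. By Taylor's formula, the likelihood ratio $L$ of the averaged alternative satisfies

$$|\log L-\log L_Y|\le\zeta:=C\Big\|n^{-1}\sum\dot J(X_i)+I_p\Big\|+Cn^{-3/2}\sum A(X_i).$$

Here $E\zeta^2=O(1/n)$. In particular $L\to_d\Psi(|N|)$ and $c^*\to\Psi(r)$.

Consider the event $\Omega_n=\{W_2(\mu_Y,\mu)+\zeta\le\eta\}$, which does not depend on the ranking. For fixed $\eta$ and large $n$, it occurs whenever finitely many averages $n^{-1}\sum h(X_i)$, with $|h|\le C(1+A^2)$, are close enough to their null means. By Scheffé's lemma and (D), $E_\theta h\to E_0h$ as $\theta\to0$.

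Chebyshev's inequality therefore bounds the probability of $\Omega_n^c$ by $O(1/n)$, under both the hypothesis and the alternative. It also gives $E[\|Y\|^2;\|Y\|^2>2p]=O(1/n)$. We may thus let $\eta=\eta_n\to0$ so slowly that

$$E[1+\|Y\|^2+L;\ \Omega_n^c]=o(\delta_0^2). \tag{18}$$

We next show that, uniformly in the ranking and in $\chi$,

$$ER(L,\chi)=(1+o(1))E[R(L_Y,\chi);\Omega_n]+o(\delta_0^2). \tag{19}$$

Fix $0<\lambda<1$. Where $|L-L_Y|\le\lambda|L_Y-c_n|$, the two values of $R$ differ by at most $\lambda R(L_Y,\chi)$. Elsewhere on $\Omega_n$, for large $n$, we have $L_Y\le2c_n$. There the two values differ by at most $C\zeta$, and $\big||S_Y|-r_n\big|\le C\zeta/\lambda$, where $\Psi(r_n)=c_n$. By (4), applied given the list, this part contributes at most $CE[\zeta(\zeta/\lambda+\delta_0)]=o(\delta_0^2)$. With (18), this proves (19).

Put $\operatorname{dist}(y,x)=\min_O\|yO-x\|$. This is a pseudometric, and $L_{yO}=L_y$. The first of the next two lemmas treats small distances, and the second large ones.

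**LEMMA 4.** *Let $x$ be regular. Let $\Omega_n'$ be events determined by the list, with $P(\Omega_n')\to1$, on which $\operatorname{dist}(Y,x)\le\eta_n'\to0$. Put $\Delta=\min_mE[\operatorname{dist}(Y,m)^2\mid\Omega_n']$. Then*

$$\min_{\chi=\chi(\varepsilon)}E[R(L_Y,\chi)\mid\Omega_n']=\kappa\Delta/p+o(\Delta+\delta_0^2).$$

PROOF. All expectations in this proof are conditional on $\Omega_n'$. By (D),

$$E\|Y^{\mathsf T}Y-I_p\|^2+n^{-1}E|\mathbf 1^{\mathsf T}Y|^2=O(1/n). \tag{20}$$

A minimizer $m$ satisfies $\operatorname{dist}(m,x)\le2\eta_n'$, so after a rotation it is regular. Replace $Y$ by $YO$, where $O$ is a measurable minimizer of $\|YO-m\|$. This changes neither $L_Y$ nor (20).

Put $\xi=Y-m$. Then $\|\xi\|\le3\eta_n'$ and $E\|\xi\|^2=\Delta$. The optimality of $m$ gives $E\xi=0$. The optimality of $O$ makes $m^{\mathsf T}\xi$ symmetric. Hence

$$2m^{\mathsf T}\xi=(Y^{\mathsf T}Y-EY^{\mathsf T}Y)-(\xi^{\mathsf T}\xi-E\xi^{\mathsf T}\xi).$$

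Decompose $\xi$ as in Proposition 1, with $m$ in place of $x$. By (20),

$$E\big(\|K\|^2+\|\xi-\xi^\perp\|^2\big)\le CE\big(\|m^{\mathsf T}\xi\|^2+n^{-1}|\mathbf 1^{\mathsf T}\xi|^2\big)=o(\Delta+\delta_0^2).$$

The second derivatives of $s\mapsto\Psi(|s|)$ are bounded by $Ce^{\sigma|s|}$. Taylor's formula, (2) and $E\xi=0$ show that $E(L_Y\mid\varepsilon)-L_m$ has $L^2$ norm $O(\Delta)$. So Lemma 1(ii) applies with $M=L_m$. Now use (3) conditionally on $\xi$, with $t=0$ and $\delta=\|\xi\|+\delta_0$. The mean of $\|\xi^\perp\omega\|^2$ over $\omega$ is $\|\xi^\perp\|^2/p$, and the lemma follows. □

**LEMMA 5.** *Let $x$ and $y$ be regular. If $ER(L_x,\chi)+ER(L_y,\chi)\to0$ for some sequence $\chi=\chi(\varepsilon)$, then $\operatorname{dist}(y,x)\to0$.*

PROOF. Pass to a subsequence along which $x^{\mathsf T}y$ converges, and let $s_1\le\dots\le s_p\le1$ be the singular values of the limit. Then $\operatorname{dist}(y,x)^2\to2\sum(1-s_j)$.

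The pair $(S_x,S_y)$ converges in law to a jointly normal pair $(N,N')$. After separate rotations of $N$ and $N'$, the pairs $(N_j,N_j')$ are independent, with correlations $s_j$. If $s_1<1$, the first pair has a positive density on the plane, so $P(|N|<r/2,\ |N'|>2r)>0$. On the event $\{|S_x|<r/2,\ |S_y|>2r\}$, however,

$$R(L_x,\chi)+R(L_y,\chi)\ge\min\{c_n-\Psi(r/2),\ \Psi(2r)-c_n\}.$$

The right side has a positive limit, which is a contradiction. □

*Upper bound.* Let $x$ have rows $n^{-1/2}g_i$ for the optimal $g_i$. Since $V_n=o(n)$, we may rotate $x$ so that it is regular. Use the ranking in the statement. Then $E\operatorname{dist}(Y,x)^2=V_n/n$, and $\operatorname{dist}(Y,x)\le W_2(\mu_Y,\mu_x)\to0$ uniformly on $\Omega_n$. Lemma 4 and (19) give

$$G(c_n)\le(\kappa/p+o(1))V_n/n+o(\delta_0^2).$$

By (2) and (18), $E|\bar L-L_x|\le E|L-L_x|\to0$. Hence $\bar c\to\Psi(r)$, and Lemma 1(i) gives the upper bound.

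*Lower bound.* Take any sequence of rankings. Let $c_n=c^*$, and let $\chi$ attain $G(c^*)$. Put $\ell(y)=ER(L_y,\chi)$ and $\Lambda=E[\ell(Y);\Omega_n]$. By (19) and Lemma 1(i), it is enough to prove

$$\kappa V_n/(pn)\le(1+o(1))\Lambda+o(\delta_0^2). \tag{21}$$

Since $V_n=o(n)$, we may assume that $\Lambda\to0$.

Choose a value $x$ taken by $Y$ on $\Omega_n$ with $\ell(x)\le\Lambda/P(\Omega_n)$. By Lemma 5, for each $\eta'>0$ there is $b>0$ such that, for large $n$, $\ell(Y)\ge b$ on

$$B=\Omega_n\cap\{\operatorname{dist}(Y,x)>\eta'\}.$$

Thus $P(B)\le\Lambda/b$. Since distances are bounded on $\Omega_n$, it follows that $e_n^2:=E[\operatorname{dist}(Y,x)^2;\Omega_n]\to0$. Now let $\eta'=\eta_n'\to0$ so slowly that $P(B)\to0$ and $(\eta_n+e_n)^2P(B)=o(\Lambda)$.

Apply Lemma 4 to $\Omega_n'=\Omega_n\setminus B$. As $R\ge0$, we obtain

$$\Lambda\ge(\kappa/p-o(1))\Delta-o(\delta_0^2).$$

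By the triangle inequality, the minimizer $m$ in that lemma satisfies $\operatorname{dist}(m,x)\le3e_n$ for large $n$. On $\Omega_n$, some permutation of the rows of $Y$ is within $2\eta_n$ of $x$. Use $n^{1/2}m$ as the grid in $V_n$, and split the expectation over $\Omega_n'$, $B$ and $\Omega_n^c$. By (18),

$$V_n/n\le\Delta+(2\eta_n+3e_n)^2P(B)+o(\delta_0^2)=\Delta+o(\Lambda+\delta_0^2).$$

The last two displays give (21). □

**COROLLARY 1.** (i) *Assume* (D). *If $p\ge3$ and $\mu$ has a nonzero absolutely continuous component, then $\liminf n^{2/p-1}d_n^*>0$.*

(ii) *For the family $N(\theta,I_p)$,*

$$d_n^*\sim\tfrac18(\log n)^2\quad\text{if }p=2,\qquad d_n^*\asymp n^{1-2/p}\quad\text{if }p\ge3.$$

PROOF. (i) Choose a bounded set $D$, with $\mu(D)=b>0$, on which $\mu$ has a bounded density. Let $h=cn^{-1/p}$ with $c$ small. For fixed $g$ and $O$, the points $y\in D$ for which $Oy$ is within $2h$ of some $g_i$ have mass at most $b/2$. Except with exponentially small probability, at least $bn/4$ scores lie in the rest of $D$.

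Take a union bound over a net of orthogonal matrices of mesh $h/\sup_D|y|$, which has polynomial size. This gives $V_n\ge(1-o(1))bnh^2/4$.

(ii) Let $\mu_n$ and $\mu_n'$ be independent empirical measures of the standard normal law $\mu$. For $p\ge3$, Ledoux and Zhu (2021, Theorem 1) prove $EW_2^2(\mu_n,\mu)\asymp n^{-2/p}$. Since $V_n\le nEW_2^2(\mu_n,\mu_n')$, the assertion follows from this and (i).

For $p=2$, Caglioti and Pieroni (2024, Theorem 4.1) prove

$$nEW_2^2(\mu_n,\mu)\sim\tfrac14(\log n)^2,\qquad nEW_2^2(\mu_n,\mu_n')\sim\tfrac12(\log n)^2. \tag{22}$$

We deduce that $V_n\sim(\log n)^2/4$.

For a grid $g$, let $D_g^2=\min_\tau\sum|X_{\tau(i)}-g_i|^2$. List two independent samples by their optimal matchings to $g$, obtaining matrices $Z$ and $Z'$. Then

$$nEW_2^2(\mu_n,\mu_n')\le E\|Z-Z'\|^2=2E\|Z-EZ\|^2\le2ED_g^2.$$

The function $D_g$ is 1-Lipschitz in the sample, so its variance is at most one. Hence $ED_g\ge(\frac12-o(1))\log n$, uniformly in $g$.

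The optimal grid has $\|g\|=O(n^{1/2})$, so its orbit under the orthogonal group has a 1-net of size $O(n^{1/2})$. Gaussian concentration gives

$$V_n^{1/2}\ge E\min_OD_{gO}\ge(\tfrac12-o(1))\log n-C(\log n)^{1/2}.$$

For the upper bound, (22) and the triangle inequality show that it suffices to find $n$ points whose empirical law $\nu$ satisfies $nW_2^2(\mu,\nu)=O(\log n)$.

The exterior of the circle of radius $r_v=(2\log(n/v))^{1/2}$ has mass $v/n$. Start with $v=\lceil2\log n\rceil$. Cut this exterior into $v$ equal sectors, and send each to a point of its inner arc. This contributes $O(\log n)$ to $nW_2^2$.

While $v<n$, put $k=\min(\lceil v^{1/2}r_v\rceil,n-v)$. Cut the ring between $r_{v+k}$ and $r_v$ into $k$ equal sectors, send each to one of its points, and replace $v$ by $v+k$. We have $vr_v^2\ge1$ and $r_v^2\le\min(v,2(n-v)/v)$. Therefore

$$k\le2v^{1/2}r_v\le2v,\qquad r_v-r_{v+k}\le\frac{2k}{vr_v}\le4v^{-1/2},\qquad\frac{r_v}k\le(2/v)^{1/2}.$$

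Each sector has mass $1/n$ and squared diameter $O(1/v)$. The rings thus contribute $O(\sum k/v)=O(\log n)$. □

REMARK 1. In the normal family, $\pi_n^*=\beta(\sigma)$ is the exact power of the chi-squared test. With $n-k$ observations that test has power $\beta(\sigma(1-k/n)^{1/2})$. So $d_n^*$ is asymptotically the number of observations it can discard and still match the average power of the best rank test under the best ranking.

## 4. A local limit theorem for two-sample sums

We prove Proposition 1 by means of a limit theorem that is local in $S_x$ and global in a second sum. The second sum need not be asymptotically normal. The proof combines the integral formula of Erdős and Rényi (1959) with the Fourier method for nonlattice local limit theorems (Stone, 1965; Breiman, 1968, Chapter 10).

**LEMMA 6.** *Let $x$ be regular and $\delta$ admissible. Let $v$ be $n\times p$, with $\|v\|\le1$ and with columns orthogonal to $\mathbf 1$ and to those of $x$. Then*

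$$\sup_sE[e^{|S_v|};\ |S_x-s|\le\delta]=O(\delta^p). \tag{23}$$

*If $S_v\to_d\Xi$ and $s_n\to s$, then for continuous $g$ with compact support,*

$$\delta^{-p}Eg\big((S_x-s_n)/\delta,\ S_v\big)\to\varphi(s)\int Eg(y,\Xi)\,dy. \tag{24}$$

PROOF. For $t\in\mathbb R^p$ and $\zeta\in\mathbb C^p$, let $\Phi_n(t,\zeta)=E\exp(it\cdot S_x+\zeta\cdot S_v)$. Writing the constraint $\sum\varepsilon_j=0$ as a Fourier integral gives

$$\Phi_n(t,\zeta)=\frac{1+o(1)}{(2\pi)^{1/2}}\int_{|t_0|\le\pi n^{1/2}/2}\ \prod_j\cosh(iy_j+\zeta\cdot v_j)\,dt_0,\qquad y_j=n^{-1/2}t_0+t\cdot x_j.$$

The prefactor depends only on $n$.

We first bound the integrand. We have $|\cosh(a+ib)|^2=1+\sinh^2a-\sin^2b$ and $\sin^2(y+b)\ge\frac12\sin^2y-b^2$. So the product has modulus at most $C_\zeta\exp(-\frac14\sum\sin^2y_j)$. With $(u_0,u)=n^{-1/2}(t_0,t)$,

$$n^{-1}\sum\sin^2y_j=\int\sin^2(u_0+u\cdot y)\,\mu_x(dy).$$

In a fixed small neighborhood of the origin, this is at least $c(u_0^2+|u|^2)$ for large $n$. Indeed, a suitably truncated second moment matrix of $(1,y)$ under $\mu$ is positive definite.

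The integral also converges locally uniformly to $\frac12(1-\operatorname{Re}e^{2iu_0}\hat\mu(2u))$. This limit is positive on $\{|u_0|\le\pi/2,\ |u|\le A\}\setminus\{0\}$ for small $A$, and for every $A$ when $|\hat\mu|<1$ off the origin. Thus $\sum\sin^2y_j\ge c(t_0^2+|t|^2)$ in that range. By admissibility, for each $A'$ and all large $n$,

$$|\Phi_n(t,\zeta)|\le C_\zeta e^{-c|t|^2}\qquad\text{for }|t|\le A'/\delta. \tag{25}$$

Now fix $t_0$, $t$ and $\zeta$, and put $h=\max|y_j|\to0$. At most $h^{-2/3}$ indices have $|v_j|>h^{1/3}$, and the sum of $|y_j|$ over them tends to zero. Setting these $y_j$ to zero changes the product by $o(1)$. For the other indices, with $b_j=\zeta\cdot v_j$,

$$\log\cosh(iy_j+b_j)-\log\cosh b_j=-\tfrac12y_j^2+iy_jb_j+o(y_j^2+|y_jb_j|).$$

Summing over all indices, $\sum y_j^2\to t_0^2+|t|^2$ and $\sum y_jb_j=0$. The product is therefore $e^{-(t_0^2+|t|^2)/2}\prod\cosh b_j+o(1)$. By dominated convergence,

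$$\Phi_n(t,\zeta)=e^{-|t|^2/2}\Phi_n(0,\zeta)+o(1). \tag{26}$$

Take a strictly positive, continuous, integrable function $k$ whose Fourier transform $\hat k$ has compact support. With $Z=(S_x-s_n)/\delta$, Fourier inversion gives

$$\delta^{-p}E\big[k(Z)e^{i\lambda\cdot Z+\zeta\cdot S_v}\big]=(2\pi)^{-p}\int\hat k(\delta t-\lambda)\,e^{-it\cdot s_n}\,\Phi_n(t,\zeta)\,dt.$$

For $\lambda=0$ and $\zeta\in\{-1,1\}^p$, (25) bounds this uniformly in $s_n$, which proves (23). For imaginary $\zeta$, (25) and (26) give the limit $\hat k(-\lambda)\varphi(s)Ee^{\zeta\cdot\Xi}$. Lévy's continuity theorem, followed by division by $k$, gives (24). □

PROOF OF PROPOSITION 1. Put $v=\xi^\perp/\delta$. Since $K=O(\delta)$, we may pass to a subsequence along which $K/\delta\to K_0$, $t/\delta\to t_0$ and $S_v\to_d\Xi$. By (2), $E\Xi=0$ and $v^{\mathsf T}v\to\operatorname{Cov}\Xi$. Set

$$Z=\frac{\rho(S_x)-r_n}\delta,\qquad W=\frac{\rho(S_{x+\xi})-t-\rho(S_x)}\delta.$$

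Note that $S_{x+\xi}-S_x=K^{\mathsf T}S_x+\delta S_v$.

For $j\ge1$, the set $\{s:|\rho(s)-r_n|\le j\delta\}$ is covered by $Cj^p\delta^{1-p}$ balls of radius $\delta$. With (23), the case $j=1$ proves (4). If $|Z|\le j$ and $|W|\ge j-1$, then $|S_v|\ge j/2-C$ for large $n$. So (23) also gives

$$P(|Z|\le j,\ |W|\ge j-1)\le C\delta j^pe^{-j/2}. \tag{27}$$

Let $q$ be the density of $\rho(N)$. Put $W_0=r\omega^{\mathsf T}K_0\omega-t_0+\omega\cdot\Xi$, with $\omega$ independent of $\Xi$. We claim that, for continuous $g$ with compact support,

$$\delta^{-1}Eg(Z,W)\to q(r)\int Eg(u,W_0)\,du. \tag{28}$$

To see this, insert $1=\delta^{-p}\int k((S_x-s)/\delta)\,ds$ in the expectation, where now $k$ is a continuous probability density with compact support. Use polar coordinates $s=(r_n+\delta u)\omega$. Only bounded $u$ contribute. If $S_x=s+\delta y$, then uniformly for bounded $y$ and $S_v$,

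$$Z=u+\omega\cdot y+o(1),\qquad W=r\omega^{\mathsf T}K_0\omega-t_0+\omega\cdot S_v+o(1).$$

Apply (24) for each $(u,\omega)$. The bound (23) controls large values of $S_v$ and justifies integration over $(u,\omega)$. This proves (28).

The left side of (3) equals $\delta Eg_n(Z,W)$, where

$$g_n(u,w)=\delta^{-1}|\Psi(r_n+\delta(u+w))-\Psi(r_n)|\,\big|1\{u+w>0\}-1\{u>0\}\big|.$$

These functions are bounded by $C|w|e^{\sigma\delta|w|}1\{|u|\le|w|\}$. They converge locally uniformly to a function that is continuous off $\{u=0\}$ and whose integral in $u$ is $\Psi'(r)w^2/2$. By (27) and (28), the left side of (3), divided by $\delta^2$, tends to $\frac12q(r)\Psi'(r)EW_0^2$.

Finally, differentiate $\beta(\sigma)=E\int_{\rho(s)>r}\varphi(s-\sigma\omega)\,ds$ and apply the divergence theorem. This gives $\sigma\beta'(\sigma)=q(r)\Psi'(r)$. The limit is thus $\kappa EW_0^2$, as (3) asserts. □

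## 5. Moments of transformed uniform order statistics

It remains to prove Proposition 2. For monotone $\psi$, the equivalence of $\sup_nT_n(\psi)<\infty$ and $\mathcal E(\psi)<\infty$ is contained in Bobkov and Ledoux (2019). Score functions need not be monotone, so we use a spectral argument.

PROOF OF PROPOSITION 2. Let $\beta_i$ be the density of $U_{i,n}$, and put

$$\mathcal M\psi=n^{-1}\sum_i\beta_i\,E\psi(U_{i,n}).$$

This is the Bernstein–Durrmeyer operator of degree $n-1$. It contracts the supremum norm. By Derriennic (1981), its eigenfunctions are the Legendre polynomials, with eigenvalues $\lambda_k=\prod_{j=1}^k(n-j)/(n+j)$.

Since $T_n(\psi)=n\langle\psi-\mathcal M\psi,\psi\rangle$, the first formula in (5) holds with $t_{n,k}=n(1-\lambda_k)$. Clearly $t_{n,k}\to k(k+1)$. The bounds on $t_{n,k}$ follow from

$$(1-k(k+1)/n)^+\le\lambda_k\le\exp(-k(k+1)/(2n)).$$

The second formula in (5) is the classical expansion of the Legendre Dirichlet form.

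For (6), write $\psi=s+e$ with $s=\mathcal M\psi$. The eigenvalue bounds give

$$\mathcal E(s)\le3T_n(\psi),\qquad n\|e\|_2^2\le T_n(\psi),\qquad\|e\|_\infty\le2\|\psi\|_\infty.$$

Put $u_i=i/(n+1)$. At the cost of a factor 16, we may center $\psi(U_{i,n})$ at $s(u_i)$ in (6). For the part $e$, independence gives

$$E\Big(\sum_ie(U_i)^2\Big)^2\le T_n(\psi)^2+4\|\psi\|_\infty^2T_n(\psi).$$

For the part $s$, let $D_i=\big|\int_{u_i}^{U_{i,n}}(u(1-u))^{-1}du\big|$. If $u$ lies between $u_i$ and $U_{i,n}$, then $D_i\ge|\log(u/u_i)|$. By Schwarz's inequality,

$$\sum_i(s(U_{i,n})-s(u_i))^2\le\int_0^1u(1-u)s'(u)^2\sum_iD_i1\{D_i\ge|\log(u/u_i)|\}\,du.$$

By Minkowski's inequality, it suffices to bound the $L^2$ norm of the inner sum uniformly in $u$.

Proposition 2 of Mason (1984), with $\nu_1=\nu_2=-1$ and $r=6$, states that $ED_i^6\le C(nu_i(1-u_i))^{-3}$ for $1\le i\le n$ and all large $n$. We may restrict the sums to $i\le(n+1)/2$, since the other indices are handled by the same argument after the reflection $u\mapsto1-u$. With $k=(n+1)u$, the $i$th term then has $L^2$ norm at most

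$$C\min\{i^{-1/2},\ i^{-3/2}(\log(i/k))^{-2}\}.$$

The terms with $i\notin[k/2,2k]$ sum to at most $C\sum i^{-3/2}$. The remaining terms occur only when $k\ge1/2$, and they sum to at most

$$Ck^{-1/2}\sum_i\min\{1,\ k(i-k)^{-2}\}\le C.$$

This proves (6). □
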